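# Blind Identification of Networks of ARMAX Systems from Two Measured Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a few measured signals reveal about a stable network of $M$ scalar ARMAX modules of common order $\nu$ that is driven only by its own independent disturbances. Suppose that the network is strongly connected and that no group of two or more modules acts on the other modules and the sensors through a single signal. Two sensors can meet this condition for every $M$. We prove that if $\nu\ge M^2+7M$, then for almost all coefficients the measured spectrum determines the interconnection and every plant transfer function, up to numbering and scaling of the signals, among all stable networks with $M$ modules of order $\nu$. For a known interconnection $\nu\ge 6M$ suffices, and maximum likelihood estimation is then consistent up to the same ambiguities without any excitation. One sensor is not enough. With two sensors and an unknown real interconnection, the order must grow at least linearly with $M$.

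**Keywords:** System identification, dynamic networks, blind identifiability, hidden nodes, maximum likelihood estimation.

## I. Introduction

In many networks of dynamical systems only a few signals can be recorded and no test signal can be injected. It is then important to know how much of the network can be recovered from its spontaneous fluctuations.

Earlier work on identifiability falls into three groups. The first uses the transfer matrix from known excitations to measured signals, e.g. [2]–[6]. When the module orders are unrestricted, every node must then be excited or measured [3]. Knowledge of the orders can help [7]. The second group also uses the disturbances. It treats feedback loops and networks whose node signals are all measured [8]–[10]. With unmeasured nodes, it treats errors-in-variables models [11], single modules [12], and tree-shaped networks [13]. The third group studies static mixtures with more sources than sensors. It recovers constant mixing directions [14] and, for non-Gaussian or heterogeneous noise, a hidden graph behind them [15].

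Hansson, Galvão da Mata and Andersen [1] study maximum likelihood (ML) estimation for known interconnections of autoregressive moving-average models with exogenous inputs (ARMAX). Their likelihood ties the disturbance spectrum to the plant coefficients. Their consistency theorem nevertheless assumes that the plant is identifiable from the response to the excitations alone, which is their Assumption A5. We show that the disturbance spectrum can by itself determine the plant, and even the interconnection.

Our results concern strongly connected networks of $M$ modules of common order $\nu$, and they hold for almost all stable coefficients. The contributions are the following.

1. If no subnetwork with two or more modules has a single output and $\nu\ge M^2+7M$, the spectrum determines the interconnection and the plant up to numbering and scaling (Theorem 9).
2. If the interconnection is known, no single-output subnetwork contains more than half of the modules, and $\nu\ge6M$, the spectrum determines the transfer functions between the maximal single-output subnetworks in the same sense (Theorem 8). This gives ML consistency without A5 (Theorem 10).
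3. One sensor does not suffice for $\nu\ge3$. With two sensors, the conclusion of Item 1 fails for almost all interconnections if $2\le\nu\le M-4$ (Proposition 1).

We know of no earlier result that identifies arbitrarily large feedback networks from two stationary Gaussian signals. The plan of first recovering the directions in which the disturbances reach the sensors comes from source separation [14], [15]. Here these directions depend on frequency, and at each frequency two sensors supply only four real numbers. We recover the directions from the way in which the frequencies are linked.

Section II gives the model. Sections III and IV study the poles of the spectrum and the noise directions. Sections V–VII contain the main results, and two technical lemmas are in the Appendix.

### A. Notation

The $i$th standard basis vector is $\hat e_i$, and $\Upsilon_k$ is the $k$th row of $\Upsilon$. For the matrices $\ell$, $L$ and $N$ below, a subscript selects columns. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. For vectors of length two, $v\wedge v'=\det[v\ \ v']$.

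We write $X^*(z)=X(1/z)^T$, without complex conjugation. The space of polynomials of degree at most $d$ in $w=z+1/z$ is $\mathcal S_d$. Rational vectors are *parallel* if they differ by a scalar rational factor. The relative degree of a rational vector is its order of vanishing at infinity. A property is *generic* if it holds outside a proper algebraic subset of the complex coefficient space. It then holds for almost all real coefficients.

## II. Model of Network

We consider $M\ge2$ modules of order $\nu\ge2$,
$$A_i(z)y_i=B_i(z)u_i+C_i(z)e_i,\qquad u=\Upsilon y,\qquad x=Jy, \tag{1}$$
where $z$ acts as the forward shift. The polynomials $A_i$ and $C_i$ are monic of degree $\nu$, and $\deg B_i<\nu$. The $e_i$ are independent Gaussian white noises with variances $\lambda_i>0$. The matrix $\Upsilon\in\mathbb R^{M\times M}$ has zero diagonal, since a self-loop can be absorbed into $A_i$. Only $x$ is measured, and $J\in\mathbb R^{p\times M}$. This is the model of [1] without exogenous signals and with real weights allowed.

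Let $\theta$ collect the coefficients of the $A_i$ and $B_i$, and let $n=M\nu$, so that $\theta$ has $2n$ entries. With $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$, define
$$P=A-B\Upsilon,\qquad D=\det P,\qquad \ell=JP^{-1},\qquad N=D\ell .$$
The network is *stable* if all roots of $D$ lie in the open unit disc. The spectrum of $x$ is then
$$\Phi_\theta(S)=\sum_{i=1}^M S_i\,\ell_i\ell_i^*,\qquad S_i=\lambda_iC_iC_i^*\in\mathcal S_\nu. \tag{2}$$
We use $S=(S_1,\dots,S_M)$ as the noise parameter and regard $\Phi_\theta$ as a linear map on $\mathcal S_\nu^M$. The map from the coefficients of $C_i$ and $\lambda_i$ to $S_i$ is polynomial, and by spectral factorization its image has interior points. A statement for almost all $S$ therefore holds for almost all noise coefficients.

The graph of the network has an edge $i\to k$ when $\Upsilon_{ki}\ne0$. We assume throughout:

- **B1.** The graph is strongly connected and $J\neq0$.

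For a diagonal matrix $g$ of variables $g_1,\dots,g_M$, let
$$\chi=\det(I-g\Upsilon),\qquad L=J(I-g\Upsilon)^{-1},\qquad Q=\Upsilon(I-g\Upsilon)^{-1}.$$
Then $\ell_i=L_i/A_i$ at $g=A^{-1}B$. With $\partial_k=\partial/\partial g_k$,
$$\partial_kL_i=Q_{ki}L_k,\qquad \partial_i\partial_k\log\chi=-Q_{ik}Q_{ki}. \tag{3}$$
The Taylor series of $Q_{ki}$ is a sum over walks from $i$ to $k$. Different shortest walks have different sets of interior vertices, so their terms do not cancel. Hence $Q_{ki}\not\equiv0$ whenever there is a path from $i$ to $k\ne i$. The same argument and B1 give $L_i\not\equiv0$.

The number of outputs of a nonempty set $V$ of modules is
$$\operatorname{out}(V)=\operatorname{rank}\begin{bmatrix}\Upsilon_{V^c,V}\\ J_V\end{bmatrix}, \tag{4}$$
where $J_V$ consists of the columns in $V$. By B1 it is at least one. A maximal set with one output is called a *block*.

**Lemma 1.** The blocks partition the modules, and $L_i$ is parallel to $L_j$ if and only if $i$ and $j$ belong to the same block.

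*Proof.* From $L=J+Lg\Upsilon$ we obtain
$$L_V(I-g_V\Upsilon_{V,V})=J_V+L_{V^c}\,g_{V^c}\Upsilon_{V^c,V}.$$
Thus $\operatorname{out}(V)=1$ implies that the columns of $L_V$ are parallel.

Conversely, let $K$ be an equivalence class of parallel columns. Let $L_j=\tau L_i$ with $i,j\in K$, and let $k\notin K$. By (3), $Q_{kj}L_k=(\partial_k\tau)L_i+\tau Q_{ki}L_k$, so $Q_{kj}=\tau Q_{ki}$. The matrix obtained by stacking $Q_{K^c,K}$ and $L_K$ therefore has rank one. Setting $g=0$ gives $\operatorname{out}(K)=1$. ∎

We use one of the following assumptions. The second implies the first.

- **B2.** No block contains more than $M/2$ modules.
- **B3.** Every block is a single module, i.e. $\operatorname{out}(V)\ge2$ whenever $|V|\ge2$.

We next replace each block $K$ by one equation for its output. Let $h_K$ span the row space of the matrix in (4) for $V=K$, and let $H=\operatorname{blkdiag}(h_K)$. Then $J=\tilde JH$ and $\Upsilon=\Upsilon^0+UH$, where $\Upsilon^0$ is the block diagonal part of $\Upsilon$. Let $P^0=A-B\Upsilon^0$, and let $\tilde D$ be the diagonal matrix of the determinants of its diagonal blocks. Define
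$$\tilde G=H(P^0)^{-1}BU,\qquad \tilde P=\tilde D(I-\tilde G),\qquad Z=\tilde DH(P^0)^{-1},\qquad \tilde\ell=\tilde J\tilde P^{-1}.$$
The entries of $\tilde G$ are the transfer functions between the block outputs.

Both $\tilde P$ and $Z$ are polynomial. Row $K$ of $\tilde P$ has a monic diagonal entry of degree $n_K=\nu|K|$, and its other entries have lower degree. The matrix $Z$ is block diagonal, and its row $K$ has degree at most $n_K-\nu$. Sylvester's determinant identity and the relation $ZP=\tilde PH$ give
$$\det\tilde P=D,\qquad \ell=\tilde\ell Z. \tag{5}$$
Under B3 we take $H=I$, so that $\tilde P=P$ and $\tilde\ell=\ell$.

Under B2, a generic real $2\times p$ matrix $\Pi$ keeps nonparallel columns of $L$ nonparallel. Replacing $J$ by $\Pi J$ then preserves B1 and the blocks. **In Sections III and IV and in the Appendix we assume B2 and $p=2$.**

## III. Modes

We sometimes regard the pairs $(A_i,B_i)$ as $2M$ scalar variables. A polynomial $f$ in these variables gives, for each $\theta$, a polynomial $f[z]$ in $z$.

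**Lemma 2.** Let $f_1$ and $f_2$ be nonzero polynomials in the pairs. For generic $\theta$ we have $f_1[0]\ne0$, and no $z_0\neq0$ satisfies $f_1[z_0]=f_2[1/z_0]=0$. If $f_1$ and $f_2$ are coprime, then $f_1[z]$ and $f_2[z]$ generically have no common root.

*Proof.* Evaluation of all pairs at one point, or at two distinct points, is a surjective affine function of $\theta$. Thus $f_1[z]$ is generically nonzero at $0$ and $\pm1$. For each fixed $z_0$, the remaining coincidences define sets of codimension at least two. Their union over $z_0$ has codimension at least one. ∎

**Lemma 3.** The following hold for generic $\theta$.

1. $A_i$ and $B_i$ are coprime. The roots $\zeta$ of $D$ are simple and nonzero, and $N_i(\zeta)\ne0$ for all $i$ and $\zeta$.
2. The polynomial vector $D\tilde\ell_K$ vanishes nowhere in $\mathbb C$.
3. The relative degree $\rho_K$ of $\tilde\ell_K$ is the smallest attained by any $\theta$, and $\rho_K\le n_K+M-1$.

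*Proof.* Call a polynomial multilinear in a set of pairs if it is homogeneous of degree one in each of them and involves no others. If it is a product, its two factors are multilinear in complementary sets of pairs.

1) Coprimeness is generic, and the choice $B=0$ shows that the roots are generically simple and nonzero. The polynomial $D=\chi\prod_iA_i$ is multilinear in all pairs. A factorization would give $\partial_i\partial_k\log\chi=0$ for some $i\neq k$, contrary to (3). So $D$ is irreducible. A nonzero entry of $N_i$ does not involve the $i$th pair and is therefore coprime to $D$. Now apply Lemma 2.

2) Each row of $\tilde P$ is multilinear in the pairs of its block. Hence $D\tilde\ell_K=\tilde J\operatorname{adj}(\tilde P)\hat e_K$ is multilinear in the pairs outside $K$. It is parallel to $L_i$ for $i\in K$. Its direction depends on every pair $k\notin K$, because
$$L_i\wedge\partial_kL_i=Q_{ki}\,L_i\wedge L_k\not\equiv0.$$
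Its two entries are thus nonzero and coprime, and Lemma 2 applies.

3) The degree of $D\tilde\ell_K$ is generically maximal. For $A_k=z^\nu$ and $B_k=g_kz^{\nu-1}$ we have $\ell_i=z^{-\nu}L_i(g/z)$. Since $\chi L_i$ is a nonzero polynomial of total degree at most $M-1$, this $\ell_i$ has relative degree at most $\nu+M-1$ for suitable $g$. The bound follows from (5). ∎

The next lemma is a form of the standard observability test.

**Lemma 4.** Let $R$ be a square polynomial matrix whose $k$th row has a monic diagonal entry of degree $d_k$ and other entries of lower degree. Let $F$ be constant. Assume that the roots of $\det R$ are simple and that each is a pole of $FR^{-1}$. Let $f$ be a polynomial vector.

1. The matrix obtained by stacking $R(z)$ and $F$ has full column rank for every $z$.
2. If $FR^{-1}f$ is polynomial, then so is $R^{-1}f$.
3. If $\deg f_k<d_k$ for all $k$, then $FR^{-1}f$ is strictly proper, and it is polynomial only for $f=0$.

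*Proof.* At a root $\zeta$, the kernel of $R(\zeta)$ is spanned by one vector $v$, and the columns of the residue of $R^{-1}$ are multiples of $v$. By assumption $Fv\ne0$. This gives 1) and 2). Since $R=\operatorname{diag}(z^{d_k})(I+O(1/z))$, the vector $R^{-1}f$ in 3) is strictly proper, and 3) follows from 2). ∎

Suppose that the roots of $D$ are simple and are poles of $\ell$. The range of the residue of $\ell$ at a root $\zeta$ is then a line. We call $\zeta$ together with this line a *mode*. The list $\mu$ of the $n$ modes is locally an analytic function of the coefficients of $P$ and $J$. As in stochastic realization theory [16], it can be read from the spectrum.

**Lemma 5.** For generic stable $\theta$ and all $S$ outside finitely many proper subspaces, every root of $D$ is a pole of $\Phi_\theta(S)$. In that case every stable network with $M$ modules of order $\nu$ and the same spectrum has the same $D$ and the same modes, whatever its interconnection.

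*Proof.* The residue of (2) at $\zeta$ is $\sum_iS_i(\zeta)\operatorname{Res}_\zeta(\ell_i)\,\ell_i(1/\zeta)^T$. By Lemma 3 and $\ell P=J\ne0$, this is a nonzero linear function of $S$.

Mark the second network by primes. By stability, its spectrum can have poles in $0<|z|<1$ only at roots of $D'$. There are $n$ such poles, so $D'=D$. The residue of $\ell'$ at $\zeta$ has rank at most one, and its range contains that of the nonzero residue of the spectrum. The same holds for $\ell$. ∎

To establish further generic properties, we test them at special points. For this purpose we let $A_i$ be any polynomial of degree at most $\nu$. All properties considered are invariant under scaling of a pair $(A_i,B_i)$, so genericity in this larger space implies genericity for monic $A_i$.

Fix numbers $g_i$ at which $\chi$, all $L_i$, all $Q_{ki}$ with $k\ne i$, and all $L_i\wedge L_k$ with $i,k$ in different blocks are nonzero. A *cancelled point* is given by
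$$A_i=E_i,\qquad B_i=g_iE_i, \tag{6}$$
where the $E_i$ are monic of degree $\nu-1$ and their $n-M$ roots are distinct and nonzero. At such a point $D=\chi\prod_iE_i$ and $\ell_i=L_i/E_i$, with constant $\chi$ and $L_i$.

**Lemma 6.** For generic $\theta$, the differential of $\theta\mapsto\mu$ has rank at least $2n-2M-1$.

*Proof.* Near (6), each root $\alpha$ of $E_i$ continues to a simple root $\zeta$ of $D$. A null vector $v$ of $P(\zeta)$ satisfies $v_k=(B_k/A_k)(\zeta)\,\Upsilon_kv$ for $k\ne i$. The line of this mode is therefore spanned by $L_i$ evaluated at the gains $(B_k/A_k)(\zeta)$, $k\neq i$, with $g_i$ unchanged.

Moving a root of $E_i$ in both $A_i$ and $B_i$ moves one root of $D$ and none of the lines. This contributes rank $n-M$. Next let $\beta$ be a root of $E_k$, and perturb $B_k$ in the direction $E_k/(z-\beta)$. The first-order change of the line at a root $\alpha$ of $E_i$ is
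$$\Gamma_{\alpha\beta}=\frac{Q_{ki}\,L_i\wedge L_k}{\alpha-\beta}$$
if $i\ne k$, and it is zero if $i=k$.

By B2, all but at most one of the roots can be grouped into couples whose members belong to different blocks. Place the members of each couple at distance $\varepsilon$, and keep different couples apart. As $\varepsilon\to0$, the corresponding submatrix of $\varepsilon\Gamma$ tends to a block diagonal matrix with invertible $2\times2$ blocks. Thus $\operatorname{rank}\Gamma\ge n-M-1$ for small $\varepsilon$.

The total rank is at least $2(n-M)-1$ near this point. The rank condition is algebraic, so it holds generically. ∎

## IV. Noise Directions

Let $\mathcal W_\theta=\Phi_\theta(\mathcal S_\nu^M)$ be the linear space spanned by all spectra of the plant $\theta$. It contains the spaces $\mathcal S_\nu\,\ell_i\ell_i^*$, each of which consists of matrices with a common left null vector. The key fact is that no other direction supports a large space of this kind.

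**Lemma 7.** The following hold for generic $\theta$.

1. $\dim\ker\Phi_\theta\le2M$. This part needs only B1 and holds for every $p$.
2. Let $\pi\ne0$ be a polynomial row vector of degree at most $n$. If $\{X\in\mathcal W_\theta:\pi X=0\}$ has dimension at least $2M$, then $\pi\ell_i=0$ for some $i$.

*Proof.* Choose a cancelled point at which the numbers $\omega=\alpha+1/\alpha$, for the roots $\alpha$ of the $E_i$, are algebraically independent over the field generated by the entries of $L$. There
$$\Phi(S)=\sum_is_i(w)L_iL_i^T,\qquad s_i=\frac{S_i}{E_iE_i^*}. \tag{7}$$
Each $s_i$ is an affine function of $w$ plus simple poles at the numbers $\omega$ of module $i$. Poles of different modules cannot cancel. Hence $\Phi(S)=0$ forces all $s_i$ to be affine. This proves 1), because the dimension of a kernel is generically minimal. Under B2 at least two of the matrices $L_iL_i^T$ are independent, so the kernel at this point has dimension at most $2M-4$.

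For 2), let $K(i)$ be the block of $i$ and define
$$\mathcal U_0=\Big\{S:\ \sum_jS_j(\pi N_j)N_j^*=0\Big\},$$
$$\mathcal U_i=\Big\{(S_j)_{j\notin K(i)}:\ \sum_{j\notin K(i)}S_j(\pi N_j)(N_i\wedge N_j)^*=0\Big\},\qquad 1\le i\le M .$$
Suppose that 2) fails for $(\theta,\pi)$. Then $\dim\Phi_\theta(\mathcal U_0)\ge2M$. Deleting the coordinates in $K(i)$ maps $\mathcal U_0$ into $\mathcal U_i$. If $S\in\mathcal U_0$ is supported in $K(i)$, then $\Phi_\theta(S)$ is a scalar multiple of $\ell_i\ell_i^*$, and it vanishes because $\pi\ell_i\ne0$. Consequently,
$$\dim\mathcal U_i\ge2M,\qquad 0\le i\le M. \tag{8}$$
Condition (8) is Zariski closed in $(\theta,\pi)$, and $\pi$ ranges over a projective space. The set of $\theta$ for which some $\pi$ satisfies (8) is therefore algebraic. It suffices to show that it does not contain our cancelled point.

First let $\pi L_i=0$ for some $i$. The equation for $\mathcal U_i$ becomes $\sum_{j\notin K(i)}s_j(L_i\wedge L_j)^2=0$. All its coefficients are nonzero, so the $s_j$ are affine and $\dim\mathcal U_i\le2M-2$.

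Now let $\pi L_i\ne0$ for all $i$. If $\Phi(\mathcal U_0)=0$, then $\dim\mathcal U_0\le 2M-4$. Otherwise, the nonzero matrices in $\Phi(\mathcal U_0)$ are symmetric, are rational in $w$, and have range $\ker\pi$. They have the form $\varphi ff^T$ with a scalar rational function $\varphi(w)$ and a fixed polynomial vector $f(w)$ with coprime entries. Let $d=\deg f$.

By (7), $\varphi=O(w^{1-2d})$ at infinity. Its poles are simple, and it can have a pole at a number $\omega$ of module $i$ only if $f(\omega)\wedge L_i=0$. Since $f\wedge L_i\not\equiv0$, each such $\omega$ is algebraic over the field generated by $L$ and the coefficients of $f$. After one coefficient is normalized, $2d+1$ remain. Algebraic independence thus allows at most $2d+1$ such numbers $\omega$.

The numerator of $\varphi$ over the product of the corresponding factors $w-\omega$ has degree at most two. Hence $\dim\mathcal U_0\le3+(2M-4)<2M$. In both cases (8) fails. ∎

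## V. Identifiability

A *competitor* of a stable network is a stable network of the form (1) with the same $M$, the same $\nu$ and the same spectrum. Its quantities carry primes. It need not be generic or have coprime polynomials. Networks with fewer modules or lower orders are thus included, after adding disconnected modules and common factors $z$.

**Theorem 8.** Assume B1, B2 and $\nu\ge6M$. For almost all $(\theta,S)$ with $\theta$ stable, every competitor with $(\Upsilon',J')=(\Upsilon,J)$ satisfies
$$\tilde P'=T^{-1}\tilde PT,\qquad \tilde G'=T^{-1}\tilde GT,\qquad \tilde JT=\tilde J \tag{9}$$
for a real monomial matrix $T$.

**Theorem 9.** Assume B1, B3 and $\nu\ge M^2+7M$. For almost all $(\theta,S)$ with $\theta$ stable, every competitor, with any real $\Upsilon'$ and $J'$, satisfies
$$A'-B'\Upsilon'=T^{-1}(A-B\Upsilon)T,\qquad J'=JT \tag{10}$$
for a real monomial matrix $T$. In particular, after renumbering, the graphs are equal, $A_i'=A_i$, and $B_i'$ is a nonzero constant multiple of $B_i$.

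*Proof of Theorems 8 and 9.* We work with $\Pi J$ and $\Pi J'$ in place of $J$ and $J'$ until the last step. In Theorem 8, let $\theta'$ be the plant coefficients of the competitor, and put $m=0$. In Theorem 9, let $\theta'$ also contain the $m=M^2+M$ free entries of $\Upsilon'$ and $\Pi J'$, and put $\tilde P'=P'$, $\tilde J'=J'$ and $\tilde\ell'=\ell'$. In both cases $\theta'$ has $2n+m$ entries and $\nu\ge m+6M$.

*Step 1: the two plants share most of their spectra.* The set of $(\theta,S)$ for which the conclusion fails is semialgebraic. Suppose that it has positive measure. By semialgebraic choice and cell decomposition [17], it contains an open set on which a violating competitor $(\theta',S')$ can be chosen as a $C^1$ function of $(\theta,S)$. Fix a point of this set at which Lemmas 3 and 5–7 apply. For Theorem 9, let Lemma 12 of the Appendix apply as well.

By Lemma 5, the modes satisfy $\mu'(\theta'(\theta,S))=\mu(\theta)$ near this point. Differentiation with respect to $\theta$ and Lemma 6 give $\operatorname{rank}d\mu'\ge2n-2M-1$. Differentiation with respect to $S$ gives $d\mu'\,\partial_S\theta'=0$. Hence
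$$\operatorname{rank}\partial_S\theta'\le m+2M+1 .$$
If $\dot S\in\ker\partial_S\theta'$, then differentiating $\Phi_\theta(S)=\Phi_{\theta'}(S')$ shows that $\Phi_\theta(\dot S)\in\mathcal W_{\theta'}$. By Lemma 7.1,
$$\dim(\mathcal W_\theta\cap\mathcal W_{\theta'})\ge M(\nu+1)-m-4M-1. \tag{11}$$

*Step 2: the noise directions agree.* By Lemma 5 and (5), Lemma 4 applies to $(P,J)$, to $(\tilde P,\tilde J)$, and to their primed versions. In particular, every $\ell_j'$ is nonzero. The subspace $\mathcal S_\nu\ell_j'\ell_j'^*$ of $\mathcal W_{\theta'}$ has dimension $\nu+1$, and $\dim\mathcal W_{\theta'}\le M(\nu+1)$. By (11), this subspace meets $\mathcal W_\theta$ in dimension at least
$$\nu-m-4M\ge2M .$$
Apply Lemma 7.2 with $\pi v=N_j'\wedge v$. It shows that $\ell_j'$ is parallel to some $\ell_i$. By (5), for each block $K$ there is a block $\sigma(K)$ such that
$$\tilde\ell_K'=q_K\,\tilde\ell_{\sigma(K)}$$
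with a nonzero rational function $q_K$. The vector $D\tilde\ell'_K$ is polynomial because $D'=D$. Lemma 3.2 then shows that $q_K$ is a polynomial.

*Step 3: the factors are constant.* By Lemma 4.3, the vectors $z^t\tilde\ell_K'$ with $0\le t<n_K$ are strictly proper and linearly independent over $\mathbb C$. Those with $\sigma(K)=K_0$ are polynomial multiples of $\tilde\ell_{K_0}$. Lemma 3.3 gives
$$\nu\sum_{\sigma(K)=K_0}|K|\le\rho_{K_0}\le\nu|K_0|+M-1 .$$
Since $\nu\ge M$, the sum is at most $|K_0|$. Summing over $K_0$ shows that equality holds for every $K_0$. Thus $\sigma$ is onto, and so it is a bijection that preserves block sizes. Moreover,
$$\deg q_K=\rho_{\sigma(K)}-\rho_K'\le M-1,$$
where $\rho'_K\ge n_K$ is the relative degree of $\tilde\ell_K'$.

In Theorem 8 the interconnections are equal, so $\rho'_K\ge\rho_K$ by Lemma 3.3. Then $\sum_K\deg q_K\le0$, and all $q_K$ are constant. In Theorem 9 we renumber the competitor so that $\sigma$ is the identity, and Lemma 12 gives the same conclusion. In both cases $\tilde\ell'=\tilde\ell T$ with a real monomial matrix $T$.

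*Step 4: the equations agree.* We have
$$\tilde\ell\,(T\tilde P'-\tilde PT)=\tilde J'-\tilde JT .$$
Since $\sigma$ preserves sizes, the leading terms cancel, and row $K$ of $T\tilde P'-\tilde PT$ has degree less than $n_K$. Lemma 4.3 gives $\tilde P'=T^{-1}\tilde PT$. Dividing each row by its diagonal entry gives the relation for $\tilde G'$.

Finally, return to all $p$ sensors. As in Lemma 5, the residues of $\tilde\ell'$ and $\tilde\ell T$ at a root of $D$ have the same one-dimensional range, and $\Pi$ is injective on it. Since $\Pi\tilde\ell'=\Pi\tilde\ell T$, the residues are equal. Both functions are strictly proper, so $\tilde\ell'=\tilde\ell T$. Multiplication by $\tilde P'$ gives $\tilde J'=\tilde JT$. The competitor thus satisfies the conclusion, which is a contradiction. ∎

**Remark 1.** The ambiguity in (10) cannot be removed, since the substitution $y=Ty'$ leaves $x$ unchanged. Once the plant is fixed, Lemma 7.1 determines $S$ up to a space of dimension at most $2M$. We do not claim that $S$ is unique.

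The networks in [2]–[4] have one module on each edge of a directed graph. Each node signal is the sum of the outputs of the incoming modules and is the input of the outgoing ones. With ARMAX modules, this is a special case of (1).

**Corollary 1.** Consider such a network with $M$ edges, without self-loops or repeated edges, and let $\nu\ge6M$. Assume that the graph is strongly connected, that no node receives more than $M/2$ edges, and that any two nodes have vertex-disjoint paths, possibly of length zero, to measured nodes. For almost all stable coefficients, the graph and the measured spectrum determine all plant transfer functions, up to constant scalings of the unmeasured node signals and graph automorphisms that fix the measured nodes.

*Proof.* B1 holds. Edges into the same node have equal columns $L_i$. For two different nodes, take disjoint paths and stop each at its first measured node. Set $g_i=1$ on these paths and $g_i=0$ elsewhere. The columns for the two nodes become different basis vectors. By Lemma 1 the blocks are the sets of edges into each node, so B2 holds. With $h_K=(1,\dots,1)$, the nonzero entries of $\tilde G$ are the plant transfer functions. Now use (9). ∎

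## VI. Consistency

We return to the setting of [1]. There $u=\Upsilon y+\Omega r$ with known zero-one matrices, and the measured signals are selected entries of $y$ and $u$ such that $J$ has full row rank. The known signal $r$ is stationary, ergodic and independent of $e$, and it has a positive definite spectrum. The Gaussian likelihood is maximized over a compact set that contains the true coefficients. On this set, $A_i$ and $B_i$ are coprime, and $D$ and all $C_i$ have their roots in the open unit disc.

It is shown in [1, Sec. VII], before A5 is used, that the ML estimate approaches the set of minimizers of the limiting criterion with probability one. It is also shown that each minimizer has the true predictor and the true innovation covariance. These two quantities determine the disturbance spectrum (2), see [1, Sec. V]. The choice $\Omega=0$ is allowed, and $r$ then plays no role.

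We call $(\Upsilon,J)$ *rigid* if $T=I$ is the only real monomial matrix such that $JT=J$ and $T^{-1}\Upsilon T=\Delta\Upsilon$ for some diagonal $\Delta$.

**Theorem 10.** In this setting, assume B1, B2 and $\nu\ge6M$. For every $\Omega$, including $\Omega=0$, and for almost all true coefficients, the following holds with probability one. Every limit point of the ML estimates is related to the true network by (9). If B3 holds and $(\Upsilon,J)$ is rigid, then the estimates of all $A_i$ and $B_i$ converge to their true values.

*Proof.* By the cited result every limit point is a competitor, so Theorem 8 applies. Under B3, the off-diagonal part of (9) reads
$$B'\Upsilon=(T^{-1}BT)(T^{-1}\Upsilon T).$$
Each row of $T^{-1}\Upsilon T$ is therefore a multiple of the same row of $\Upsilon$. Rigidity gives $T=I$, and hence $A'=A$ and $B'=B$. Compactness gives convergence. ∎

**Remark 2.** Theorem 9 yields a consistent estimator of the interconnection. Minimize the distance between the model covariances and the sample covariances at lags $0,\dots,2n$ over a compact set of stable networks that contains the true one. By ergodicity, every limit point almost surely matches these covariances. Two systems of order $n$ that do so have the same spectrum, so (10) holds under the conditions of the theorem.

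## VII. Discussion

For every $M\ge3$, consider the ring
$$u_k=y_{k-1}+y_{k-2},\qquad x=(y_{M-1},y_M),$$
with indices modulo $M$. It satisfies B1.

To check B3, let $i>j$ be the two largest elements of $V$. Column $j$ in (4) is nonzero, because either $y_j$ is measured or one of $j+1$ and $j+2$ lies outside $V$. Column $i$ is nonzero in a row where column $j$ vanishes. This is the sensor row of $y_i$ if $i\ge M-1$, and row $i+2$ otherwise.

The ring is also rigid. The relation $JT=J$ says that rows $M$ and $M-1$ of $T$ are those of the identity. If rows $k$ and $k-1$ are, then row $k$ of $\Upsilon T=T\Delta\Upsilon$ shows that row $k-2$ is too.

For $\nu\ge6M$ and almost all coefficients, ML estimation therefore recovers all $M$ plant transfer functions of the ring, including their gains, from two signals. No module is excited, and $M-2$ module outputs are unmeasured.

We next show that neither the second sensor nor an order that grows with $M$ can be dropped from Theorem 9.

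**Proposition 1.**

1. Assume B1, $p=1$ and $\nu\ge3$. For almost all stable coefficients there are arbitrarily close competitors with the same interconnection in which some module has different poles or zeros.
2. Let $p=2$ and $2\le\nu\le M-4$. For almost all $(\Upsilon,J,\theta,S)$ that give a stable network, some competitor violates (10).

*Proof.* Almost always, each $S_i$ is positive on the unit circle, so all nearby $S'$ are valid noise parameters.

1) The spectrum is determined by $D$ and $DD^*\Phi\in\mathcal S_n$, i.e. by $2n+1$ numbers. There are $3n+M$ parameters. Near a generic point, the competitors thus contain a manifold of dimension at least $n+M-1>3M$. By Lemma 7.1, those with unchanged $A_i$ and proportional $B_i$ form a set of dimension at most $M+2M$.

2) Generically,
$$\Phi=\Phi_0+\sum_\zeta\Big(\frac{R_\zeta}{z-\zeta}+\frac{R_\zeta^T}{z^{-1}-\zeta}\Big),$$
with $\Phi_0$ symmetric and each $R_\zeta$ of rank one. This involves $4n+3$ real numbers, while there are $3n+M^2+2M$ parameters. The competitors thus contain a manifold of dimension at least $M^2+2M-n-3>4M$. The networks in (10) form a set of dimension at most $4M$. Here $M$ dimensions come from $T$, $M$ from moving a gain between $B_k$ and $\Upsilon_k$, and at most $2M$ from $S'$. ∎

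## VIII. Conclusions

For strongly connected ARMAX networks in which every block is a single module, and for sufficiently high common order, the measured spectrum generically determines the interconnection and the plant up to numbering and scaling. Two sensors can suffice for any number of modules. For a known interconnection, the ML estimator of [1] needs no excitation to exploit this.

The results concern uniqueness and consistency, and they give no bound on the number of samples needed. For an unknown interconnection, a gap remains between the linear lower bound and the quadratic upper bound on the order. We have not settled whether a bounded order suffices for a known interconnection, or how far B1–B3 can be weakened.

## IX. Appendix

Here we assume B1, B3, $p=2$ and $\nu\ge M^2$. Let $\pi_k$ be the row vector with $\pi_kv=\ell_k\wedge v$.

### A. Relations Between Noise Spectra

**Lemma 11.** For generic $\theta$ the following holds. If $X=\operatorname{diag}(X_i)$ with $X_i\in\mathcal S_{\nu+M-1}$ satisfies $\ell X\ell^*=0$, then for every $k$
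$$\Upsilon_kP^{-1}X\ell^*\pi_k^*=0,\qquad \hat e_k^TP^{-1}X\ell^*\pi_k^*=0. \tag{12}$$

*Proof.* Consider the equation
$$\sum_{j\ne k}\dot X_j\,(\ell_k\wedge\ell_j)(\ell_k\wedge\ell_j)^*=0,\qquad \dot X_j\in\mathcal S_{\nu+M-1}. \tag{13}$$
At the cancelled point of Lemma 7, it forces each $\dot X_j/(E_jE_j^*)$ to be a polynomial in $w$, of degree at most $M$. Its solution space therefore has dimension at most $M^2-1$ for generic $\theta$.

Near a generic $\theta$, the linear map $X\mapsto\ell X\ell^*$ has constant rank. The given $X$ thus extends to an analytic family of kernel vectors. Differentiate along the perturbation of $B_k$ by a polynomial $f$ of degree less than $\nu$. The derivative of $\ell$ is $f\ell_k\Upsilon_kP^{-1}$. With $\eta=\Upsilon_kP^{-1}X\ell^*$ we obtain
$$f\ell_k\eta+(f\ell_k\eta)^*+\ell\dot X\ell^*=0, \tag{14}$$
where $\dot X$ is linear in $f$.

Multiplying (14) by $\pi_k$ on the left and $\pi_k^*$ on the right gives (13). Since $\nu>M^2-1$, some $f\neq0$ has $\dot X_j=0$ for all $j\ne k$. For this $f$, multiplying (14) by $\pi_k^*$ on the right gives $f\ell_k\eta\pi_k^*=0$. This is the first identity in (12). The second follows from $A_k\hat e_k^TP^{-1}=\hat e_k^T+B_k\Upsilon_kP^{-1}$. ∎

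### B. Removal of Polynomial Factors

**Lemma 12.** For generic stable $\theta$ and all $S$ outside finitely many proper subspaces, the following holds. If a competitor has $\ell'=\ell q$, where $q$ is a diagonal matrix of nonzero polynomials of degree at most $M-1$, then $q$ is constant.

*Proof.* We assume the conclusions of Lemmas 3, 5 and 11. Let $Y=P^{-1}qP'$. Then
$$PY=qP',\qquad JY=J'. \tag{15}$$
By Lemma 4.2, $Y$ is polynomial. Its degree is at most $M-1$, because $z^{-\nu}P$ and $z^{-\nu}P'$ tend to $I$.

Let $v$ be a constant vector with $v_k=\Upsilon_k'v=0$. Row $k$ of (15) gives $A_k\hat e_k^TYv=B_k\Upsilon_kYv$. Since $A_k$ and $B_k$ are coprime and $\deg Y<\nu$, both sides vanish. Hence, for every $z$,
$$\hat e_k^TY(z),\ \Upsilon_kY(z)\in\operatorname{span}\{\hat e_k^T,\Upsilon_k'\}. \tag{16}$$

Suppose that $V=\{i:q_i(z_0)=0\}$ is nonempty for some $z_0$. The matrix $J$ has at least two nonzero columns. For these, $\ell_i$ has relative degree exactly $\nu$, so $q_i$ is constant. Thus $|V^c|\ge2$.

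Let $P_V$ consist of the rows of $P$ in $V$. Then $P_V(z_0)$ has full row rank. This is clear if $D(z_0)\ne0$. Otherwise, the left null vector of $P(z_0)$ is unique up to scale and has no zero entry, since all $N_i(z_0)\ne0$.

By (15), the range of $Y(z_0)$ lies in $\ker P_V(z_0)$. By (15) and Lemma 4.1 for $(P',J')$, its rank is at least $M-|V|$. Therefore
$$\operatorname{range}Y(z_0)=\ker P_V(z_0),\qquad \dim\ker Y(z_0)=|V|. \tag{17}$$

We claim that $\hat e_k^TY(z_0)$ and $\Upsilon_kY(z_0)$ are dependent for some $k\notin V$. If not, (16) shows that each $v\in\ker Y(z_0)$ has $v_k=\Upsilon'_kv=0$ for all $k\notin V$. By (17), this kernel is then the whole coordinate subspace of $V$. It follows that $\Upsilon'_{V^c,V}=0$ and, by (15), that $J'_V=0$. Thus $\ell_i'=0$ for $i\in V$, which is false.

For this $k$, (17) shows that the matrix
$$R_{V,k}=\begin{bmatrix}P_V\\ \hat e_k^T\\ \Upsilon_k\end{bmatrix}$$
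has dependent rows at $z_0$.

As a matrix in the pairs $(A_i,B_i)$, however, $R_{V,k}$ has a nonzero maximal minor. Indeed, by B1 and $|V^c|\ge2$, some $j\notin V\cup\{k\}$ has a path to $k$ with all interior vertices in $V$. The minor with columns $V\cup\{k,j\}$ is $\pm\det(P_{V,V})\,Q_{kj}$, evaluated at $g_i=B_i/A_i$ on $V$ and $g_i=0$ elsewhere. It is nonzero by the shortest-walk argument after (3).

For generic $\theta$ there are consequently only finitely many possible triples $(V,k,z_0)$, and they depend on $\theta$ alone. Apply Lemma 2 to this minor. It is coprime to the irreducible polynomial $D$, since it does not involve all pairs. Every triple thus satisfies
$$z_0\ne0,\qquad D(z_0)D(1/z_0)\neq0,\qquad (\ell_k\wedge\ell_i)(1/z_0)\ne0\quad(i\ne k). \tag{18}$$

For each triple, fix a nontrivial relation $\alpha\hat e_k^T+\beta\Upsilon_k=\gamma^TP(z_0)$ with $\gamma$ supported in $V$. Here $\gamma\neq0$, because $\hat e_k^T$ and $\Upsilon_k$ are independent.

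Equality of the spectra says that $X_i=S_i-q_iq_i^*S_i'$ satisfies $\ell X\ell^*=0$. Combine the two identities in (12) with the coefficients $\beta$ and $\alpha$, and evaluate at $z_0$. Since $X_i(z_0)=S_i(z_0)$ for $i\in V$, we obtain
$$\sum_{i\in V}\gamma_i\,S_i(z_0)\,(\ell_k\wedge\ell_i)(1/z_0)=0 .$$
By (18), this confines $S$ to a proper subspace that depends only on $\theta$ and the triple. Outside these finitely many subspaces, no $q_i$ has a root. ∎
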